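# Exact and adaptive testing for principal components without ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct tests of linear constraints on a principal direction, and confidence intervals for its loadings, that are valid at every sample size and asymptotically efficient at every distribution identifying that direction. The only structural assumption is symmetry under the reflection along the unknown direction. Neither ellipticity, moments nor a density is required, and the dimension may be infinite. Efficiency is measured against the model in which the distribution is known up to a rigid motion. At elliptical densities, a single test therefore attains all the bounds that the rank tests of Hallin, Paindaveine and Verdebout (2010) attain one score function at a time. For elliptical distributions, we also show that agreement between independent estimates of the first principal direction suffices for finite-sample inference, whatever the dimension, spectrum and tails.

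## 1. Introduction

This section describes the problem, the results and their sources. The procedures are defined in Sections 4 and 5, and the efficiency bound in Section 3.

### 1.1. Hypotheses on principal directions

Let $X_1,\dots,X_n$ be i.i.d. in a space of dimension $k\le\infty$, with $j$th principal direction $\beta$. Given a $k\times r$ matrix $A$ of finite rank $r$, consider
$$\mathcal H_0:\ A'\beta=0 .$$
For $r=k-1$, this specifies $\beta$ up to sign, as in Anderson (1963). For $r=1$, it says that a loading vanishes or that two loadings have a given ratio. Tyler (1981) gave asymptotic tests for such hypotheses.

Hallin, Paindaveine and Verdebout (2010), hereafter HPV, sought tests that remain valid without moment conditions and give up no efficiency. For $r=k-1$, their signed-rank tests achieve this with three restrictions: the density is elliptical, the level is asymptotic, and optimality holds at one radial density chosen in advance.

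Later work has weakened the conditions on the spectrum and the dimension. Paindaveine, Remy and Verdebout (2020a, 2020b) let eigenvalues merge. Koltchinskii, Löffler and Nickl (2020) obtained efficient intervals for loadings from Gaussian data in a Hilbert space. Bao et al. (2022) and Agterberg (2023) studied high-dimensional spiked models. Wang, Yang and Han (2026) and Xu, Wen and Feng (2026) treat elliptical spiked and factor models. These procedures are calibrated by limit laws.

We remove the three restrictions together, and allow general $r$. Ellipticity is replaced by one of its consequences: the distribution is unchanged by the reflection in some hyperplane orthogonal to $\beta$. The main result, Proposition 5.1, gives a test with two properties.

- Its level is at most $\alpha$ for every $n$, every $k$ and every such null distribution. This is what *exact* means below.
- Whenever the $j$th eigenvalue is simple, it has the local power of the optimal test that knows the distribution up to a rotation and a translation. If the corresponding information bound is degenerate, its power tends to one against root-$n$ alternatives outside the range of the bound.

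The distribution may be skewed, multimodal, discrete or singular. Proposition 5.2 is the analogous result for confidence intervals. To our knowledge, no earlier procedure for principal components has both properties, and the second was not known in this generality even with an asymptotic level.

Proposition 5.3 addresses high dimensions and small eigengaps. Compute the first sample principal direction on each of $B$ disjoint blocks of an elliptical sample. Apply a sign-change test to the $B$ loadings only if all these directions lie within an angle $\gamma<\pi/6$ of the first. The error probability then exceeds the nominal one by at most $(1+\cos3\gamma)^{1-B}$. No eigenvalue, dimension or moment enters this bound.

Validity is uniform over the model, whereas efficiency is pointwise in the distribution and comes with no rate. Hypotheses on eigenvalues are not considered.

### 1.2. Mirror symmetry and adaptation

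For $r<k-1$, the reflection is an unknown and possibly infinite-dimensional nuisance parameter, so we cannot randomize by reflecting observations. However, reflecting a whole block changes the sign of its estimate of $A'\beta$, whichever reflection is the true one. What remains is to orient the block estimates consistently, and to exclude that they concentrate around the wrong axis.

Inference from symmetric block estimates goes back to Hartigan (1969); see also Canay, Romano and Shaikh (2017) and Kuchibhotla, Balakrishnan and Wasserman (2024). Spending part of the level on a preliminary confidence set follows Berger and Boos (1994). Fan et al. (2019) used sign symmetry to show that expected sample eigenprojections have the population eigenvectors. Lemma 2.1 adds that, under exchangeability, these come in the right order at every sample size. Mirror symmetry itself can be tested (Cholaquidis et al., 2026).

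Adaptation under symmetry is due to Stein (1956), Beran (1974), Stone (1975) and Bickel (1982). Chen and Bickel (2006) treat independent components. These works assume densities in finite dimension, and information bounds need not be attainable in general (Ritov and Bickel, 1990). We estimate no density. Instead, a pilot estimator is regressed on the empirical asymmetry about its own mirror, with a ridge penalty as in Carrasco and Florens (2000). The residual of this regression turns out to be a genuine score for every distribution, and so it produces its own least favorable submodel. This step uses a weak form of Fisher information in the spirit of Huber (1964); see also Bogachev (2010).

### 1.3. Outline of the paper

Section 2 gives the assumptions and Section 3 the information bound. Section 4 constructs an estimator attaining it. Section 5 contains the tests and intervals, and Section 6 their relative efficiencies. Proofs are in the Appendix.

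### 1.4. Notation

Observations lie in a real separable Hilbert space $H$ of dimension $k\ge2$. We write $x'y$ for inner products, $xy'$ for rank-one operators, $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for operator norms, and $Ff=\int f\,dF$.

A rigid motion is a map $g(x)=Ox+t$ with $O$ orthogonal, and $gP$ is the image of $P$ under $g$. For $b\ne0$, put $R_b=I-2bb'/|b|^2$. Finally, $\Pi_r(c)$ is the power of the level-$\alpha$ chi-square test with $r$ degrees of freedom at noncentrality $c$.

## 2. Main assumptions

### 2.1. Mirror-symmetric distributions

Call a unit vector $\beta$ a *mirror direction* of $P$ if, for some $p\in H$, the vectors $X-p$ and $R_\beta(X-p)$ have the same law when $X\sim P$. Such a vector is an eigenvector of every equivariant scatter operator, including the covariance when it exists.

To order the directions without moments, we use Kendall's tau operator (Visuri, Koivunen and Oja, 2000):
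$$K(F)=\iint\kappa(x,y)\,F(dx)F(dy),\qquad \kappa(x,y)=\frac{(x-y)(x-y)'}{|x-y|^2},\qquad\kappa(x,x)=0 .$$
Let $\mu_1(F)\ge\mu_2(F)\ge\cdots$ be its eigenvalues. The index $j$ is fixed throughout.

**Assumption (M).** The vector $\beta$ is a mirror direction of $P$, and $K(P)\beta=\mu_j(P)\beta$.

**Assumption (G).** The gap $\inf_{l\ne j}|\mu_j(P)-\mu_l(P)|$ is positive.

The null hypothesis consists of all $P$ satisfying (M) for some $\beta$ with $A'\beta=0$. Assumption (G) is used only in statements on power and length.

We also need a center. Let $\theta(F)$ minimize
$$t\mapsto\int\{(1+|x-t|^2)^{1/2}-(1+|x|^2)^{1/2}\}\,F(dx).$$
For every $F$, this function is finite, continuous, strictly convex and coercive. Hence $\theta(F)$ is unique and equivariant under rigid motions. In particular, it lies on every mirror hyperplane of $F$.

### 2.2. Elliptical and exchangeable scores

**Assumption (E).** We have $X=\theta+\sum_l\lambda_l^{1/2}Z_l\beta_l$, where $(\beta_l)$ is an orthonormal basis and $\lambda_1\ge\lambda_2\ge\cdots>0$. The law of $(Z_l)$ is invariant under exchanging two coordinates and under changing the sign of one.

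This covers elliptical laws, and Karhunen–Loève expansions with i.i.d. symmetric scores.

A *scatter statistic* is a compact positive semidefinite operator $S$, computed from $m$ observations, which is replaced by a positive multiple of $MSM'$ under each invertible affine map $x\mapsto Mx+t$. Examples are the sample covariance in any dimension and affine-equivariant robust estimators of shape. Let $v$ be a leading unit eigenvector of $S$. It is drawn uniformly from the leading eigenspace in case of ties, and $v=0$ if $S=0$.

**Lemma 2.1.** *Under (E), for every $m$ and every scatter statistic, $\mathrm E[vv']=\sum_l\omega_l\beta_l\beta_l'$ with $\omega_1\ge\omega_2\ge\cdots$. Moreover, $\omega_i>\omega_l$ if $\lambda_i>\lambda_l$ and $(v'\beta_i)(v'\beta_l)\ne0$ with positive probability.*

For the sample covariance with $m=2$, we have $\mathrm E[vv']=K(P)$. Thus (E) implies (M) with $\beta=\beta_j$. For an elliptical density, (G) just says that $\lambda_j$ is simple. Our null hypothesis therefore contains that of HPV.

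## 3. Local asymptotic normality and the information bound

Fix $P$ and $\beta$ satisfying (M), and put the origin at $\theta(P)$. For $w=(h,c)\in\beta^\perp\times\mathbb R$, the vector field
$$\xi_w(x)=(\beta'x)h-(h'x)\beta+c\beta$$
generates a group of rigid motions $g^w_t$. At $t=0$, these turn $\beta$ with velocity $h$ and move the origin with velocity $c\beta$.

Put $\mathcal I(w)=P\ell^2$ if $t\mapsto g_t^wP$ is differentiable in quadratic mean at $0$ with score $\ell$. Otherwise put $\mathcal I(w)=\infty$. The following criterion, with $\varphi_y(x)=e^{-|x-y|^2}$, involves no density.

**Lemma 3.1.** *Let $h\ne0$ and $\ell\in L^2(P)$. The path $g_t^wP$ is differentiable in quadratic mean with score $\ell$ if and only if*
$$P[\nabla\varphi_y\cdot\xi_w]=P[\ell\varphi_y]\qquad\text{for all }y\in H.\tag{3.1}$$

When $A'\beta=0$, a *local alternative with shift* $\tau\in\mathbb R^r$ is any sequence $g_nP$ with
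$$g_n(x)=O_nx+t_n,\qquad\|O_n-I\|\to0,\qquad n^{1/2}A'O_n\beta\to\tau .$$
Contiguity is not required.

**Proposition 3.1.** *Let (M) and (G) hold.*

*(i) There is a centered $\psi\in L^2(P;H)$ whose covariance $\mathcal V=P[\psi\psi']$ satisfies*
$$a'\mathcal Va=\sup_{w=(h,c)}\{2a'h-\mathcal I(w)\}\qquad\text{for all }a\in H.\tag{3.2}$$

*(ii) Suppose that $A'\beta=0$ and that $V=A'\mathcal VA$ is invertible. There are local alternatives $P_{n,\tau}$ with shifts $\tau\in\mathbb R^r$ which form a locally asymptotically normal family with limit experiment $\{\mathcal N(\tau,V)\}$. In particular, any tests $\phi_n$ with $\limsup \mathrm E_P\phi_n\le\alpha$ satisfy, for every $c>0$,*
$$\limsup_{n\to\infty}\ \inf_{\tau'V^{-1}\tau=c}\mathrm E_{P_{n,\tau}}\phi_n\le\Pi_r(c).\tag{3.3}$$

By (3.2), $\mathcal V$ is the Cramér–Rao bound for $\beta$ when $P$ is known up to a rigid motion. The tests in (3.3) may depend on $P$ and need only be valid at $P$.

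## 4. An adaptive estimator

Let $F$ be a distribution for which $\mu_j(F)$ has a positive gap. Let $b$ be a corresponding unit eigenvector, which we call the *pilot*, and put $p=\theta(F)$. Let $G_F$ equal $(\mu_j(F)-K(F))^{-1}$ on $b^\perp$ and zero on $b$. With $\sigma(x)=x/(1+|x|^2)^{1/2}$, define
$$h_F(x)=2G_F\Big[\int\kappa(x,y)F(dy)\Big]b,\qquad t_F(x)=J_F^{-1}\sigma(x-p),$$
where $J_F=\int\nabla\sigma(x-p)F(dx)$. This operator is invertible because $\nabla\sigma(x)\succeq(1+|x|^2)^{-3/2}I$. The pair $\pi_F=(h_F,t_F)$ is the influence function of $(b,p)$.

Asymmetry is measured through the map
$$\Phi(x)=e^{-|x|^2}\big(x^{\otimes d}/\sqrt{d!}\,\big)_{d\ge0},$$
with values in the Hilbert space $\mathbb G=\bigoplus_{d\ge0}H^{\otimes d}$. Set
$$\Psi_{b,p}(x)=\tfrac12\{\Phi(x-p)-\Phi(R_b(x-p))\},$$
and write $\dot\Psi_{b,p}$ for the derivative in $(b,p)$. Define
$$d_F(x)=\Psi_{b,p}(x)+(F\dot\Psi_{b,p})[\pi_F(x)],\qquad \Gamma_F=F[h_Fd_F'],\qquad C_F=F[d_Fd_F'].$$

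Now let $F$ be the empirical distribution of $m$ observations, and put $\rho=m^{-1/8}$. The estimator is
$$\hat\beta=\tilde\beta/|\tilde\beta|,\qquad\tilde\beta=b-\Gamma_F(C_F+\rho I)^{-1}F\Psi_{b,p}.\tag{4.1}$$
It is left undefined if the gap is zero. The correction is orthogonal to $b$, so $|\tilde\beta|\ge1$. Since $\Phi(x)'\Phi(y)=e^{x'y-|x|^2-|y|^2}$, computing the correction reduces to an $m\times m$ linear system with explicit entries.

Replacing $b$ by $-b$ changes the sign of $h_F$ and leaves $\Psi_{b,p}$ and $d_F$ unchanged. It therefore changes the sign of $\hat\beta$. Also, $\Phi(Ox)$ is obtained from $\Phi(x)$ by an orthogonal map of $\mathbb G$. Hence a rigid motion of the data turns $(b,\hat\beta)$ into $(Ob,O\hat\beta)$.

**Proposition 4.1.** *Let (M) and (G) hold, and let $\psi$ be the function constructed for Proposition 3.1. There are centered functions $\psi_m\to\psi$ in $L^2(P;H)$ and a constant $C$ with the following property. With probability at least $1-Cm^{-1/4}$, the estimator exists and, with the sign chosen so that $b'\beta>0$,*
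$$|b-\beta|^2+|\hat\beta-\beta|^2+|\hat\beta-\beta-F\psi_m|\le Cm^{-5/8}.\tag{4.2}$$
*In particular, $m^{1/2}(\hat\beta-\beta)$ converges in law to $\mathcal N(0,\mathcal V)$ in $H$.*

## 5. Exact tests for principal components

### 5.1. Sign changes of blocks

Form $B$ disjoint blocks of size $m=\lfloor n/B\rfloor\ge2$. A *block estimator* either fails or returns unit vectors $(b,\hat\beta)$, defined up to a common sign. A rigid motion of the block must turn them into $(Ob,O\hat\beta)$ and must not affect failure. The estimator (4.1) is an example. Write $(b_i,\hat\beta_i)$ for the output of block $i$.

For $T=(T_1,\dots,T_B)$ with $T_i\in\mathbb R^r$, let
$$Q(T)=\Big(\sum_iT_i\Big)'\Big(\sum_iT_iT_i'\Big)^{+}\Big(\sum_iT_i\Big),$$
where $+$ denotes the Moore–Penrose inverse. The sign-change $p$-value is
$$\mathrm p(T)=2^{-B}\,\#\{e\in\{-1,1\}^B:\ Q(e_1T_1,\dots,e_BT_B)\ge Q(T)\}.$$
Note that $\mathrm p(-T)=\mathrm p(T)$.

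Consider the unobservable vectors $\hat\beta_i^\circ=\operatorname{sign}(b_i'\beta)\hat\beta_i$, set to zero on failure or if $b_i'\beta=0$. Put $T_i^\circ=A'\hat\beta_i^\circ$. Suppose that $\beta$ is a mirror direction and $A'\beta=0$. Reflecting block $i$ preserves its law and reverses $b_i'\beta$. It leaves $A'\hat\beta_i$ unchanged, because $R_\beta A=A$. The $T_i^\circ$ are thus independent and symmetric about zero, and so
$$\Pr\{\mathrm p(T^\circ)\le u\}\le u\qquad(0\le u\le1).\tag{5.1}$$

### 5.2. Optimal tests for eigenvectors

Let $\hat K=\binom n2^{-1}\sum_{s<t}\kappa(X_s,X_t)$. Let $\bar\beta$ be its $j$th unit eigenvector and $\hat g$ the gap of its $j$th eigenvalue. Put
$$\varepsilon=\alpha/n,\qquad\delta=n^{-1/2}\big\{\sqrt2+2\sqrt{\log(1/\varepsilon)}\big\}.$$
Let $E_n$ be the event that $\hat g\ge3\delta$, no block fails, and $|b_i'\bar\beta|>1/2$ for all $i$.

On $E_n$, orient each pair so that $b_i'\bar\beta>0$, and put $T_i=A'\hat\beta_i$. The test $\phi^{(n)}$ rejects $\mathcal H_0$ when $E_n$ occurs and $\mathrm p(T)\le\alpha-\varepsilon$.

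**Proposition 5.1.** *(i) For every $n$, $k$, $B$ and block estimator, $\mathrm E_P\phi^{(n)}\le\alpha$ for all $P\in\mathcal H_0$.*

*In (ii)–(iv), use the estimator (4.1) with $B\to\infty$ and $B=o(n^{1/5})$. Let $P$ be any distribution satisfying (M) and (G), and put $V=A'\mathcal VA$.*

*(ii) If $A'\beta=0$ and $V$ is invertible, the power under every local alternative with shift $\tau$ tends to $\Pi_r(\tau'V^{-1}\tau)$. Thus $\phi^{(n)}$ attains the bound (3.3).*

*(iii) If $A'\beta=0$ and $\tau$ is outside the range of $V$, that power tends to one.*

*(iv) If $A'\beta\ne0$, the power at $P$ tends to one.*

For $r=1$, parts (ii) and (iii) cover every such distribution and every nonzero shift. For $r>1$, we make no claim about shifts in the range of a singular $V$.

### 5.3. Confidence intervals for loadings

Fix a unit vector $a$. On $E_n$, let $M_{(1)}\le\dots\le M_{(2^B-1)}$ be the averages of the $a'\hat\beta_i$ over all nonempty sets of blocks. Set $M_{(0)}=-\infty$ and $M_{(2^B)}=\infty$. With
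$$q=\lfloor(\alpha-\varepsilon)2^{B-1}\rfloor,\qquad\zeta=\tfrac12\max_i\big(|\hat\beta_i-\bar\beta|+2\delta/\hat g\big)^2,$$
define $I_n=[M_{(q)}-\zeta,\ M_{(2^B-q)}+\zeta]$. Outside $E_n$, take $I_n=[-1,1]$.

**Proposition 5.2.** *Let (M) hold, and orient $\beta$ so that $\beta'\bar\beta\ge0$. Then $\Pr\{a'\beta\in I_n\}\ge1-\alpha$ for every $n$. If (G) also holds, and the estimator and $B$ are as in Proposition 5.1(ii), then*
$$n^{1/2}\,\mathrm{length}(I_n)\to2z_{1-\alpha/2}\,(a'\mathcal Va)^{1/2}$$
*in probability, where $z_u$ is the standard normal $u$-quantile.*

### 5.4. Tests based on agreement between blocks

Since $K(P)$ has trace at most one, the requirement $\hat g\ge3\delta$ is demanding when the effective dimension grows with $n$. Under (E), it can be dropped for the first principal direction.

Take any scatter statistic, and let $v_i$ be its leading eigenvector on block $i$. Fix $0<\gamma<\pi/6$ and put
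$$\varepsilon_B=(1+\cos3\gamma)^{1-B}.$$
Orient the $v_i$ so that $v_i'v_1\ge0$, and put $T_i=A'v_i$. The test $\phi_\gamma^{(n)}$ rejects when $v_i'v_1\ge\cos\gamma$ for all $i$ and $\mathrm p(T)\le\alpha-\varepsilon_B$.

**Proposition 5.3.** *(i) For every $n$, $k$ and $B$, the test $\phi_\gamma^{(n)}$ has level at most $\alpha$ under all distributions satisfying (E) with $A'\beta_1=0$.*

*(ii) Let the dimension and the distribution depend on $n$ in any way, with $r$ fixed. Orient $v_1$ toward $\beta_1$. Suppose that there are invertible matrices $L_n$ such that, for every fixed $B$,*
$$v_1'\beta_1\to1\ \text{ in probability},\qquad m^{1/2}L_nA'v_1\to\mathcal N(B^{-1/2}\tau,I_r)\ \text{ in law}.$$
*If $B\to\infty$ slowly enough, the power tends to $\Pi_r(|\tau|^2)$.*

The limit in (ii) is the power of the full-sample Wald test with known $L_n$. Exactness thus costs no local power wherever the estimator is consistent and asymptotically normal in this sense. For example, $B=12$ and $\gamma=15^\circ$ give $\varepsilon_B<0.003$.

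## 6. Asymptotic relative efficiencies

**Proposition 6.1.** *Let (E) and (G) hold, and put $\mathcal I_l=\mathcal I(\beta_l,0)$. Then, with $1/\infty=0$,*
$$\mathcal V=\sum_{l\ne j}\mathcal I_l^{-1}\beta_l\beta_l'.$$

Write $\nu_l=\lambda_j\lambda_l/(\lambda_j-\lambda_l)^2$. In the cases below, the scores follow from (3.1) by integration by parts.

*Elliptical densities.* Let the radial density $f_1$ satisfy the regularity conditions of HPV, and use their information quantities $\mathcal J_k$. Then $\mathcal I_l=\mathcal J_k(f_1)/\{k(k+2)\nu_l\}$. For the hypothesis $\beta_1=\beta^0$, compare Proposition 5.1 with their Proposition 6.2. The efficiency of $\phi^{(n)}$ relative to their rank test with score function $K_0$ is
$$\frac{\mathcal J_k(f_1)\,\mathcal J_k(K_0)}{\mathcal J_k^2(K_0,f_1)}\ge1 .$$
By the Cauchy–Schwarz inequality, equality holds only if $K_0$ is the optimal score for $f_1$. In particular, $\phi^{(n)}$ dominates the van der Waerden test, which HPV show to dominate the pseudo-Gaussian one. Knowing that the density is elliptical brings no gain in local power.

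*Gaussian scale mixtures in infinite dimension.* Let $Z_l=sW_l$, with i.i.d. standard normal $W_l$ and an arbitrary independent $s>0$. By the law of large numbers, $s$ is a function of $X$. The score is $\pm\nu_l^{-1/2}W_jW_l$, so $\mathcal V=\sum_{l\ne j}\nu_l\beta_l\beta_l'$. This is the Gaussian bound of Koltchinskii, Löffler and Nickl (2020). It is attained here with finite-sample coverage, however heavy the tails of $s$.

*Independent scores.* Let the $Z_l$ be i.i.d. and symmetric, with variance one and Fisher information $I_0$ for location. Then $\mathcal I_l=I_0(\lambda_j/\lambda_l+\lambda_l/\lambda_j)-2$. Against rotations toward $\beta_l$, the efficiency relative to Anderson's test is
$$\nu_l\mathcal I_l=I_0+2\nu_l(I_0-1).$$
Unless the scores are Gaussian, this diverges as the two eigenvalues approach each other. For uniform scores, a rotation by $t$ moves mass of order $t$ off the support, so $\mathcal I_l=\infty$.

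**Table 1.** *Efficiency of $\phi^{(n)}$ relative to Anderson's test under independent scores.*

| Scores | $\lambda_j/\lambda_l=10$ | $4$ | $2$ | $1.25$ |
|---|---|---|---|---|
| Gaussian | 1 | 1 | 1 | 1 |
| Logistic | 1.12 | 1.18 | 1.48 | 4.96 |
| $t_5$ | 1.31 | 1.47 | 2.25 | 11.25 |
| Laplace | 2.25 | 2.89 | 6 | 42 |
| Uniform | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

## Appendix

**Proof of Lemma 2.1.** Take $\theta=0$. The operator $\mathrm E[vv']$ commutes with every $R_{\beta_l}$, so it is diagonal.

Fix $i<l$. Put $t=\lambda_l/\lambda_i\le1$ and $\chi(v)=(v'\beta_i)^2-(v'\beta_l)^2$. Let $D$ multiply $\beta_i$ by $t^{1/2}$ and $\beta_l$ by $t^{-1/2}$, and fix the other basis vectors. Let $\tilde v$ be the leading eigenvector of $DSD$, chosen as $v$ is.

By exchangeability, $DX$ has the law of $X$ with coordinates $i$ and $l$ exchanged. Equivariance gives
$$\mathrm E\chi(\tilde v)=-\mathrm E\chi(v).$$
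This settles the case $t=1$.

Let $t<1$ and $S\ne0$. From $S\succeq\|S\|vv'$ and the concavity of the logarithm,
$$\log\|DSD\|\ge\log\|S\|+\log|Dv|^2\ge\log\|S\|+\chi(v)\log t .$$
The last inequality is strict if $(v'\beta_i)(v'\beta_l)\ne0$. In the same way,
$$\log\|S\|\ge\log\|DSD\|-\chi(\tilde v)\log t.$$
Adding the two gives $\chi(v)\ge\chi(\tilde v)$, which also holds when $S=0$. Taking expectations yields $2(\omega_i-\omega_l)\ge0$, strictly under the stated condition. ∎

**Proof of Lemma 3.1.** Write $g_t=g_t^w$. Differentiability in quadratic mean implies (3.1), as one sees by differentiating $(g_tP)\varphi_y$ at zero.

Conversely, assume (3.1). The family $\{\varphi_y\}$ is stable under composition with rigid motions. Hence
$$\frac d{ds}P[\varphi_y\circ g_s]=P[\ell\cdot(\varphi_y\circ g_s)].$$
This family determines finite signed measures, since its integrals against $\mu$ give the Laplace transform of $e^{-|x|^2}\mu(dx)$. Therefore
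$$g_tP-P=\int_0^tg_s(\ell P)\,ds.\tag{A.1}$$

The motion $g_t$ is a rotation by the angle $t|h|$, parallel to the plane of $\beta$ and $h$, about the point $ch/|h|^2$. Let $\Lambda$ be the average of $g_tP$ over one period. It is an invariant probability measure. By (A.1), $t\mapsto g_tP(E)$ is continuous for each Borel set $E$. So $\Lambda(E)=0$ implies $P(E)=0$, and $P$ has a density $f$ with respect to $\Lambda$.

The density of $g_tP$ is $f\circ g_{-t}$. By (A.1), a version of it is
$$f_t(x)=f(x)+\int_0^t(\ell f)(g_{-s}x)\,ds .$$
By Fubini's theorem, for almost every $x$ this is nonnegative and absolutely continuous in $t$, and $\partial_tf_t=(\ell\circ g_{-t})f_t$ for almost every $t$. Apply the chain rule to $(f_t+u)^{1/2}$ and let $u\downarrow0$. Since $\ell f^{1/2}\in L^2(\Lambda)$, dominated convergence gives
$$f_t^{1/2}-f^{1/2}=\tfrac12\int_0^t(\ell f^{1/2})\circ g_{-s}\,ds .$$

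Composition with $g_{-s}$ is an isometry of $L^2(\Lambda)$. It is strongly continuous in $s$, because bounded continuous functions are dense. Dividing by $t$, we obtain convergence to $\ell f^{1/2}/2$ in $L^2(\Lambda)$. ∎

**Proof of Propositions 3.1 and 4.1.** Put the origin at $\theta(P)$. Write $R=R_\beta$, $\Psi=\Psi_{\beta,0}$ and $\dot\Psi=\dot\Psi_{\beta,0}$. Call $f$ *odd* if $f\circ R=-f$.

The derivatives of $\Phi$ of order at most two are bounded by $C(1+|x|)^2e^{-|x|^2/2}$. Hence $\Psi_{b,p}(x)$ and its first two derivatives in $(b,p)$ are bounded, uniformly in $x$, $p$ and $1/2\le|b|\le2$. The functions $\pi_P$ and $d_P$ are bounded and centered, and $P\Psi=0$.

*Step 1: a good event.* Let $F$ be the empirical distribution, $\Xi=F-P$ and $\eta=m^{-7/16}$. For bounded Hilbert-valued functions $f$ of one or two variables, the three quantities
$$|\Xi f|^2,\qquad\int\Big|\int f(x,y)\,\Xi(dy)\Big|^2F(dx),\qquad\Big|\iint f(x,y)\,\Xi(dx)\Xi(dy)\Big|$$
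have second moments $O(m^{-2})$. For the first, this is the fourth-moment bound for an i.i.d. sum. For the second, use Jensen's inequality and the same bound conditionally on the observation $x$. The third is a degenerate V-statistic of order two.

Each quantity therefore exceeds $\eta^2$ with probability $O(m^{-1/4})$. We work on the event where none does, for the kernels
$$\kappa(x,y),\qquad\dot\Psi(y)[\pi_P(x)]$$
and the functions
$$\int\kappa(\cdot,y)P(dy),\qquad\sigma,\qquad\nabla\sigma,\qquad\Psi,\qquad h_Pd_P',\qquad d_Pd_P'.$$
Operator-valued functions are given the Hilbert–Schmidt norm. For $\nabla\sigma$, we treat separately its scalar multiple of $I$ and its rank-one part. We may assume that $m$ is large.

*Step 2: the pilot.* We have
$$K(F)-K(P)=2\iint\kappa\,d\Xi\,dP+O(\eta^2)=O(\eta).$$
Perturbation of a simple isolated eigenvalue gives
$$b-\beta=Fh_P+O(\eta^2),\qquad\|G_F-G_P\|=O(\eta).$$
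The convex function defining $p=\theta(F)$ has gradient $O(\eta)$ at zero. Since $\nabla\sigma$ is Lipschitz, its Hessian is bounded below on a fixed ball around zero. Hence $p=O(\eta)$ and $\|J_F-J_P\|=O(\eta)$. Expanding $F\sigma(\cdot-p)=0$ gives $p=Ft_P+O(\eta^2)$. Altogether,
$$(b-\beta,p)=F\pi_P+O(\eta^2)=O(\eta),\qquad F|\pi_F-\pi_P|^2=O(\eta^2).$$

*Step 3: the correction.* By Taylor's formula,
$$F\Psi_{b,p}=F\Psi+(P\dot\Psi)[F\pi_P]+(\Xi\dot\Psi)[\Xi\pi_P]+O(\eta^2)=Fd_P+O(\eta^2),$$
and this is $O(\eta)$. Next,
$$d_F-d_P=(\Psi_{b,p}-\Psi)+(F\dot\Psi_{b,p})[\pi_F-\pi_P]+\{F(\dot\Psi_{b,p}-\dot\Psi)\}[\pi_P]+(\Xi\dot\Psi)[\pi_P].$$
Each term is $O(\eta)$ in $L^2(F)$. Thus $\Gamma_F-\Gamma_P$ and $C_F-C_P$ are $O(\eta)$, and the resolvent identity gives
$$\|\Gamma_F(C_F+\rho I)^{-1}-\Gamma_P(C_P+\rho I)^{-1}\|=O(\eta/\rho^2).$$
Put $\psi_m=h_P-\Gamma_P(C_P+\rho I)^{-1}d_P$. We obtain
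$$\tilde\beta-\beta=F\psi_m+O(\eta^2/\rho^2),\qquad|\tilde\beta|^2-1=|\tilde\beta-b|^2=O(\eta^2/\rho^2).$$
Since $\eta^2/\rho^2=m^{-5/8}$, this proves (4.2).

*Step 4: the limit of $\psi_m$.* Define $\mathcal D:\mathbb G\to L^2(P)$ by $\mathcal Dz=z'd_P$. Let $\mathcal P$ be the projection onto the closure of its range. Then $C_P=\mathcal D^*\mathcal D$, and
$$a'\psi_m=\rho(\mathcal D\mathcal D^*+\rho I)^{-1}(a'h_P).$$
By the spectral theorem, these contractions converge strongly to $I-\mathcal P$.

Define $\psi$ by $a'\psi=(I-\mathcal P)(a'h_P)$. Dominated convergence over an orthonormal basis of $H$ gives $\psi_m\to\psi$ in $L^2(P;H)$. Hence
$$m^{1/2}(\hat\beta-\beta)=m^{1/2}F\psi+o_{\mathrm P}(1),\tag{A.2}$$
and Proposition 4.1 follows from the central limit theorem in $H$.

*Step 5: every $a'\psi$ is a score.* Let $O_t$ be the linear part of $g_t^w$. The distribution $g_t^wP$ has a mirror through $g_t^w(0)$ with normal $O_t\beta$. So
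$$\int\Psi_{O_t\beta,\,g_t^w(0)}(g_t^wx)\,P(dx)=0\quad\text{for all }t.$$
Also, $P\Psi_{\beta,p}=0$ for all $p\perp\beta$. Differentiating both identities shows that, for $h\perp\beta$ and $z\in H$,
$$(P\dot\Psi)[h,z]=-P[\nabla\Psi\cdot\xi_{(h,\beta'z)}].$$
Write $\mathcal Lw=P[\nabla\Psi\cdot\xi_w]$, a bounded linear map, and $\varpi=(h_P,\beta't_P)$. Then
$$d_P=\Psi-\mathcal L\varpi .\tag{A.3}$$

By equivariance, $h_P(Rx)=-Rh_P(x)=-h_P(x)$ and $t_P(Rx)=Rt_P(x)$. So $\varpi$ is odd. Since $\Psi$ is odd, so are $d_P$ and $\psi$.

Fix $a\in H$, and put $\ell=a'\psi$ and $w_a=P[\ell\varpi]$. Because $\psi$ is a projection of $h_P$, the first component of $w_a$ is $P[\ell h_P]=\mathcal Va$. By construction, $P[\ell d_P]=0$. With (A.3), this reads
$$P[\ell\Psi]=P[\nabla\Psi\cdot\xi_{w_a}].$$

The function $\Phi-\Psi$ is even, and $R\xi_w(Rx)=-\xi_w(x)$. Therefore $\ell(\Phi-\Psi)$ and $\nabla(\Phi-\Psi)\cdot\xi_{w_a}$ are both odd and have mean zero. It follows that
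$$P[\ell\Phi]=P[\nabla\Phi\cdot\xi_{w_a}].$$
Since $\varphi_y(x)=e^{3|y|^2}\Phi(2y)'\Phi(x)$, identity (3.1) holds. If $\mathcal Va\ne0$, Lemma 3.1 shows that $a'\psi$ is the score of $w_a$. In particular, $\mathcal I(w_a)=a'\mathcal Va$.

*Step 6: the bound.* The expression in (3.2) equals $a'\mathcal Va$ at $w=w_a$, or at $w=0$ if $\mathcal Va=0$.

For the reverse inequality, it suffices to consider $w$ with $h\ne0$ and with a score $\ell$. Under $g^w_{m^{-1/2}}P$, equivariance shows that $m^{1/2}a'(\hat\beta-\beta)$ has limiting mean $a'h$. By (A.2) and Le Cam's third lemma, this mean is also $P[\ell\,a'\psi]$. Hence
$$2a'h-\mathcal I(w)=2P[\ell\,a'\psi]-P\ell^2\le a'\mathcal Va .$$
This proves Proposition 3.1(i).

For (ii), take $a=AV^{-1}\tau$ and $P_{n,\tau}=g^{w_a}_{n^{-1/2}}P$. Its shift is $A'\mathcal Va=\tau$. Put $\Delta_n=n^{-1/2}\sum_sA'\psi(X_s)$, which tends in law to $\mathcal N(0,V)$ under $P$. Differentiability in quadratic mean gives the log-likelihood ratio
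$$\tau'V^{-1}\Delta_n-\tfrac12\tau'V^{-1}\tau+o_{\mathrm P}(1)$$
(van der Vaart, 1998, Theorem 7.2).

Every subsequence has a further subsequence along which $(\phi_n,\Delta_n)$ converges in law. Along it, by the third lemma, the powers converge for all $\tau$ to those of a level-$\alpha$ test of $\tau=0$ in the experiment $\{\mathcal N(\tau,V)\}$. The chi-square test maximizes the average power over each ellipsoid $\tau'V^{-1}\tau=c$, by the Neyman–Pearson lemma applied to the invariant mixture. This gives (3.3). ∎

**Proof of Proposition 5.1.** (i) In the Hilbert–Schmidt norm, $|\kappa|\le1$. The variance bound for U-statistics gives $\mathrm E|\hat K-K(P)|^2\le2/n$. Replacing one observation changes $\hat K$ by at most $2\sqrt2/n$. By the bounded differences inequality,
$$\Pr\{\|\hat K-K(P)\|>\delta\}\le\varepsilon .$$

Suppose that $\|\hat K-K(P)\|\le\delta$ and that $E_n$ occurs. By Weyl's inequality, the spectrum of $\hat K$ on $\bar\beta^\perp$ is at distance at least $\hat g-\delta$ from $\mu_j(P)$. Also, $|(\hat K-\mu_j(P))\beta|\le\delta$. The angle $\vartheta$ between the lines of $\beta$ and $\bar\beta$ therefore satisfies
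$$\sin\vartheta\le\delta/(\hat g-\delta)\le1/2.\tag{A.4}$$

Each oriented $b_i$ makes an angle less than $\pi/3$ with $\bar\beta$. So all the $b_i'\beta$ are nonzero and have the same sign. Hence $T=\pm T^\circ$. By (5.1), the rejection probability is at most $\varepsilon+(\alpha-\varepsilon)$.

(ii) Realize the sample as $g_nX_s$ with $X_s\sim P$. The event $E_n$ does not depend on $g_n$. Since $B=o(m^{1/4})$, inequality (4.2) holds in all blocks with probability tending to one. Also $\delta\to0$ and $\hat K\to K(P)$. Thus $\Pr(E_n)\to1$.

Put $A_n=O_n'A$, and let $F_i$ be the empirical distribution of the $X_s$ in block $i$. With probability tending to one, and up to a common sign, equivariance and (4.2) give
$$m^{1/2}T_i=m^{1/2}A_n'\beta+Y_i+U_i+O(m^{-1/8})$$
uniformly in $i$, where
$$Y_i=m^{1/2}F_i(A'\psi),\qquad U_i=m^{1/2}F_i(A_n'\psi_m-A'\psi).$$

The $U_i$ are i.i.d. and centered, with $\mathrm E|U_1|^2\to0$. The variables $|Y_1|^2$ are uniformly integrable, because they converge in law and have the same mean as their limit. Moreover, $(Bm)^{1/2}A_n'\beta\to\tau$ and $B^{1/2}m^{-1/8}\to0$. Consequently,
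$$\Big(\frac mB\Big)^{1/2}\sum_iT_i\to\mathcal N(\tau,V),\qquad\frac mB\sum_iT_iT_i'\to V,\qquad\frac mB\max_i|T_i|^2\to0.\tag{A.5}$$
The first limit is in law and the other two are in probability.

If $V$ is invertible, $Q(T)$ tends to the chi-square law with $r$ degrees of freedom and noncentrality $\tau'V^{-1}\tau$. By the last two limits and Lindeberg's theorem, the sign-change distribution of $Q$ tends in probability to the central $\chi^2_r$ law. The power statement follows. It applies also to $P_{n,\tau_n}$ with $\tau_n\to\tau$, so the convergence is uniform on the ellipsoids in (3.3).

(iii) The mean of $Q$ over sign changes is at most $r$. Markov's inequality gives $\mathrm p(T)\le r/Q(T)$. By the Cauchy–Schwarz inequality, whenever the denominator is nonzero,
$$Q(T)\ge\Big(\sum_iz'T_i\Big)^2\Big/\sum_i(z'T_i)^2 .\tag{A.6}$$
Choose $z$ with $Vz=0$ and $z'\tau\ne0$. By (A.5), the right side tends to infinity in probability.

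(iv) Now $\Pr(E_n)\to1$ and, up to a common sign, $\max_i|T_i-A'\beta|\to0$ in probability. With $z=A'\beta$, (A.6) gives $Q(T)\ge B(1-o_{\mathrm P}(1))$. ∎

**Proof of Proposition 5.2.** Fix an orientation of $\beta$ and put $u=a'\beta$. Since $a-u\beta\perp\beta$, Section 5.1 shows that the variables
$$y_i=u+(a-u\beta)'\hat\beta_i^\circ$$
are independent and symmetric about $u$.

If $u$ is below their $q$th smallest subset average, fewer than $q$ nonempty subsets have $\sum(y_i-u)\le0$. The one-sided sign-change $p$-value of $\sum_i(y_i-u)$ is then at most $q2^{-B}$, and this event has probability at most $q2^{-B}$. The upper endpoint is treated in the same way. So the unwidened interval computed from the $y_i$ covers $u$ with probability at least $1-\alpha+\varepsilon$. This coverage event is the same for both orientations of $\beta$.

Suppose that $E_n$ occurs and $\|\hat K-K(P)\|\le\delta$, and orient $\beta$ toward $\bar\beta$. Then $\hat\beta_i=\hat\beta_i^\circ$, and (A.4) gives $|\beta-\bar\beta|\le2\delta/\hat g$. Therefore
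$$|y_i-a'\hat\beta_i|=|u|\,(1-\beta'\hat\beta_i)\le\tfrac12|\hat\beta_i-\beta|^2\le\zeta .$$
Each ordered subset average moves by at most $\zeta$. The coverage claim follows.

For the length, (4.2) gives $\zeta=O_{\mathrm P}(m^{-5/8}+n^{-1}\log n)=o_{\mathrm P}(n^{-1/2})$. Write $x_i=a'\hat\beta_i$, with mean $\bar x$. The average over $\{i:e_i=1\}$ equals
$$\bar x+\sum_ie_i(x_i-\bar x)\Big/\Big(B+\sum_ie_i\Big).$$
The proof of (A.5) applies to $x_i-a'\beta$, with $\tau=0$ and $V=a'\mathcal Va$. For uniform random signs, the conditional law of $n^{1/2}$ times the last term therefore tends in probability to $\mathcal N(0,a'\mathcal Va)$. Since $q2^{-B}\to\alpha/2$, convergence of quantiles completes the proof. ∎

**Proof of Proposition 5.3.** (i) Inequality (5.1) applies with $b_i=\hat\beta_i=v_i$, because the rule for ties is equivariant in law. Let $E$ be the event that $|v_i'v_1|\ge\cos\gamma$ for all $i$. It requires $v_1\ne0$.

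Let $\vartheta\in[0,\pi/2]$ be the angle between the lines of $v_1$ and $\beta_1$. On $E\cap\{\vartheta<\pi/2-\gamma\}$, we have $T=\pm T^\circ$. It remains to prove that
$$\Pr(E,\ \vartheta\ge\pi/2-\gamma)\le\varepsilon_B.\tag{A.7}$$

Condition on a value of $v_1$ with $\vartheta\ge\pi/2-\gamma$, and put
$$Y=(v_2'v_1)^2-(v_2'\beta_1)^2 .$$
By Lemma 2.1, $\beta_1$ maximizes $z\mapsto\mathrm E(v_2'z)^2$ over unit vectors. Hence $\mathrm E[Y\mid v_1]\le0$.

Since $\|v_1v_1'-\beta_1\beta_1'\|=\sin\vartheta$, we always have $Y\ge-\sin\vartheta$. If $|v_2'v_1|\ge\cos\gamma$, the triangle inequality for angles gives
$$Y\ge\cos^2\gamma-\cos^2(\vartheta-\gamma)=\sin\vartheta\,\sin(\vartheta-2\gamma)\ge\sin\vartheta\cos3\gamma .$$
The conditional probability $u$ of this last event therefore satisfies $u\cos3\gamma\le1-u$. That is, $u\le(1+\cos3\gamma)^{-1}$. Independence of the other $B-1$ blocks gives (A.7).

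(ii) Fix $B>r$ with $\varepsilon_B<\alpha$. With probability tending to one, $E$ occurs and $T=\pm T^\circ$. The function $\mathrm p$ is invariant under invertible linear maps of $\mathbb R^r$. It is locally constant outside a Lebesgue-null set, since ties in $Q$ occur almost surely only for the two constant sign patterns.

The power therefore converges to $\Pr\{\mathrm p(W)\le\alpha-\varepsilon_B\}$, where the $W_i$ are i.i.d. $\mathcal N(B^{-1/2}\tau,I_r)$. By the argument following (A.5), this tends to $\Pi_r(|\tau|^2)$ as $B\to\infty$. A diagonal argument concludes. ∎
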